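# Minimax estimation of smooth regression level sets: the exact role of the design density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a level set of a regression function on $\mathbb R^d$, the error being the volume of the symmetrical difference. The regression function has smoothness $\beta>1$, the boundary of the level set has smoothness $\gamma\ge\beta$, and the unknown design density has smoothness $s>0$. The rate $n^{-1/(2+1/\beta+(d-1)/\gamma)}$ cannot be improved, even if the design is known. We prove that it is attainable if and only if
$$s\ge \frac{\beta-1}{d+2}\Big((d-1)(1-\beta/\gamma)-2\beta\Big).$$
For $\beta\le2$, which covers twice differentiable regression functions, we find the minimax rate up to logarithmic factors for every $s$, $\gamma$ and $d$. Below the threshold, its exponent goes through infinitely many regimes.

**Key-words and phrases:** Regression function, Level set, Minimax rate, Random design, Maximum score.

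## 1 Introduction

Let $(X,Y)$ be a random pair, where $Y$ is bounded and $X$ has a density $f$ on $\mathbb R^d$, $d\ge2$. Write $r(x)=\mathbb E[Y|X=x]$. From $n$ independent copies of $(X,Y)$ we want to recover
$$\mathcal L(t)=\{x: r(x)>t\},$$
when the gradient of $r$ does not vanish at the level $t$. The error of an estimator $\mathcal L_n$ is the Lebesgue measure $\lambda$ of $\mathcal L_n\Delta\mathcal L(t)$.

Two families of methods are available. Plug-in estimators use the smoothness of $r$. Following the work of Cadre [3] on densities, Laloë and Servien [10] study the kernel estimator when $r$ and $f$ are twice differentiable. Their bound is $n^{-2/(d+4)}$ up to logarithms. For smoothness $\beta$, the plug-in rate is $n^{-\beta/(2\beta+d)}$ (Audibert and Tsybakov [2], Rigollet and Vert [13]). Excess mass estimators use instead the smoothness $\gamma$ of the boundary, and their rate is $n^{-\gamma/(3\gamma+d-1)}$ (Cavalier [4], Tsybakov [17], Mammen and Tsybakov [12]). Laloë and Servien weigh their method against Cavalier's, which can be faster but needs star-shaped sets.

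Both kinds of smoothness have been used together for half-spaces. There, Horowitz [7, 8] improves the rate $n^{-1/3}$ of Kim and Pollard [9] to the optimal $n^{-\beta/(2\beta+1)}$. He asks for $\beta-1$ derivatives of the design density across the boundary. Chen and Gao [5] obtain the same rate for integrals over hypersurfaces.

These works do not say how smooth $f$ really has to be, nor what is lost when it is rougher. We answer the first question for all $\beta>1$. We answer the second for all $1<\beta\le2$, and on an explicit range of $s$ when $\beta>2$. The level set need not be star-shaped or connected.

Several tools come from other problems. Estimating a truncated expansion by products of local averages is the idea behind the higher order influence functions of Robins, Li, Tchetgen and van der Vaart [15]. Priors which perturb the design and the regression together appear in [16], and moment matching in Lepski, Nemirovski and Spokoiny [11]. The closest recent work concerns variance estimation under a rough design: see the two-scale method of Dobriban, Mukherjee, Robins and Wang [6], and the bounds of Aronow and Lopatto [1].

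Section 2 states the results, Section 3 works out an example, and Section 4 contains the proofs.

## 2 Main results

For $\nu>0$, let $k$ be the largest integer smaller than $\nu$. The Hölder norm $|\cdot|_\nu$ is the sum of the supremum norms of the derivatives of order at most $k$ and of the $(\nu-k)$-Hölder constants of those of order $k$.

Fix $s>0$, $1<\beta<\infty$, $\beta\le\gamma\le\infty$, and a constant $M$, large enough in terms of $d,s,\beta,\gamma$. We suppose that $X\in U=[-2,2]^d$, that $|Y-t|\le1$, and that the following assumptions hold on $U$.

**A1** $|f|_s\le M$ and $f\ge1/M$.

**A2** $|r-t|_\beta\le M$ and $|r-t|+\|\nabla r\|\ge1/M$.

**A3** $\mathcal L(t)=\{G>0\}$ for some $G$ with $|G|_\gamma\le M$ and $|G|+\|\nabla G\|\ge1/M$. For $\gamma=\infty$, this assumption means that $G$ is affine and not constant.

When $\gamma=\beta$, A3 follows from A2. To avoid edge effects, we measure the error on $[-1,1]^d$ and set
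$$R_n=\inf_{\mathcal L_n}\ \sup\ \mathbb E\,\lambda\Big(\big(\mathcal L_n\Delta\mathcal L(t)\big)\cap[-1,1]^d\Big),$$
where the supremum is over all the distributions above. Estimators may depend on $s,\beta,\gamma,M$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on these parameters and on $d$, and $n$ is always large.

### 2.1 The critical smoothness of the design

Put $\alpha=2+(d-1)/\gamma$ and
$$s^*=\frac{(\beta-1)(d-1-\alpha\beta)}{d+2},\qquad \rho_0=\frac{\beta}{1+\alpha\beta},\qquad \rho_1=\frac{(d+2)(1+s)+3(\beta-1)}{(d+2)(1+\alpha+\alpha s)+2\alpha(\beta-1)}.$$
If $s^*>0$, then $\rho_1$ increases strictly with $s$ and equals $\rho_0$ at $s=s^*$.

**Theorem 2.1** *Under Assumptions A1–A3:*

*(i) $R_n\gtrsim n^{-\rho_0}$, even if $f$ is known to be uniform.*

*(ii) If $s\ge s^*$, then $R_n\asymp n^{-\rho_0}$.*

*(iii) If $s<s^*$, then $R_n\gtrsim n^{-\rho_1}$. If moreover $2s^2+3s\ge2s^*$, then $R_n\asymp n^{-\rho_1}$.*

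So the rate $n^{-\rho_0}$ is attainable exactly when $s\ge s^*$. For $\gamma>\beta$, it is faster than both the plug-in rate and the excess mass rate. The threshold $s^*$ is always smaller than $\beta-1$.

### 2.2 Rate of convergence below the critical smoothness

Let $0<s<s^*$, $p=s/(\beta-1)$ and $q=1-p$. Define
$$\Psi(\sigma)=\max\Big\{2\sigma,\ \ (d+2)q\sigma-1,\ \ dq\sigma-1+\min\big(2\sigma,\,(d+2)q^2\sigma-1\big)\Big\},$$
$$T(\kappa)=\max_{j\ge1}\Big\{j(d\sigma_j-1)+\Psi(\sigma_j)\Big\},\qquad\text{where }\ \sigma_j=\frac{\kappa}{q+pj}, \tag{1}$$
and
$$\tau(\kappa)=\frac{1-\alpha(\beta-1)\kappa}{1+\alpha(1+s)},\qquad \rho(\kappa)=\frac{1+s+(\beta-1)\kappa}{1+\alpha(1+s)}.$$

**Theorem 2.2** *Let $1<\beta\le2$ and $0<s<s^*$. The equation $T(\kappa)=2\tau(\kappa)$ has a unique positive root $\kappa$. Under Assumptions A1–A3, there is a constant $C$ such that*
$$n^{-\rho(\kappa)}(\log n)^{-C}\le R_n\le n^{-\rho(\kappa)}(\log n)^{C}.$$

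The formula can be read as follows. The estimator averages the responses over a layer of width $h=n^{-\tau}$ around the boundary. The design is not symmetric in this layer, which creates a bias of order $h^{1+s}$ times the slope of $r$. We remove it with an estimator of the slope, whose variance may be as large as $h^{-2}$. A variance $n^{T(\kappa)}$ is what it takes to bring the bias of that estimator down to $n^{-(\beta-1)\kappa}$.

The only case where the two theorems leave the exponent open is $\beta>2$ with $2s^2+3s<2s^*$. Adaptation to unknown smoothness is not studied here.

## 3 Study of an example

Take $\beta=2$, as in [10], and let the level set be a half-space. Then $s^*=(d-5)/(d+2)$. The rate $n^{-2/5}$ needs exactly this much Hölder regularity of the design, which is always less than one derivative.

In dimension $d=12$, the plug-in exponent is $1/8$ and the excess mass exponent is $1/3$. The theorems give the following values.

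| $s$ | maximizing $j$ in (1) | active term of $\Psi$ | minimax exponent |
|---|---|---|---|
| $\ge0.5$ | – | – | 0.4000 |
| 0.25 | 1 | first | 0.3868 |
| 0.1 | 1 | second | 0.3755 |
| 0.01 | 5 | third | 0.3649 |

Whenever $s^*>0$, infinitely many regimes occur. Indeed, let $s\to0$. Since $T(\kappa)=2\tau(\kappa)\le1$, formula (1) forces $\kappa\to1/d$. Each fixed term of (1) then tends to $2/d$, while $2\tau(\kappa)$ has a larger limit. So the maximizing $j$ tends to infinity.

## 4 Proofs

We take $t=0$ and write $x=(x',x_d)$. The constants $c,C>0$ may vary, and $\tilde O$ hides a power of $\log n$.

To an exponent $\rho$ we attach $\tau=1-\alpha\rho$ and $H=n^{-\rho/\gamma}$, so that
$$n^{1-\tau}H^{d-1}=n^{2\rho}. \tag{2}$$
For $\rho=\rho_0$ we have $\rho=\beta\tau$, and $\tau>1/d$ if and only if $s^*>0$.

Now let $0<s\le s^*$. Then $\tau(\kappa)=1-\alpha\rho(\kappa)$, and $\rho_1$ is the value of $\rho(\kappa)$ at the root of $(d+2)\kappa-1=2\tau(\kappa)$. The function $T$ is continuous and increasing, with $T(1/d)=2/d$ and $T(\kappa)\ge(d+2)\kappa-1$. Also $\tau(1/d)>1/d$, because $\alpha s^*<d-1-\alpha\beta$. So this equation and the one in Theorem 2.2 each have a unique root, and the resulting exponent is at most $\rho_1\le\rho_0$. At either root,
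$$\frac1d<\kappa<\tau<\frac13,\qquad \rho=(1+s)\tau+(\beta-1)\kappa\le\beta\tau,\qquad \frac\rho\gamma<\frac1d. \tag{3}$$
The last inequality follows from (2).

### 4.1 Upper bounds

#### 4.1.1 Preliminary results

We first reduce the problem to the estimation of a graph. Cut $[-1,1]^d$ into cubes $Q$ of small fixed side $\ell$. With half of the sample, estimate $r$ and $\nabla r$ at their centres, by local averages over windows of fixed size and by their difference quotients. By Hoeffding's inequality, all errors are at most $\ell$ outside an event of probability $Ce^{-cn}$.

If the estimate of $|r|$ exceeds $(1+dM)\ell$, the sign of $r$ on $Q$ is known. Otherwise, the largest coordinate of the estimated gradient gives an oriented axis, which we call $e_d$. For small $\ell$, A2 gives $\partial_dr\ge c$ on a concentric cube $Q^*$ whose side does not depend on $\ell$. Over the threefold enlargement of the base of $Q$, the zero set of $r$ in $Q^*$ is then a graph $x_d=g(x')$, lying within $C\ell$ of the centre. On it $\nabla G$ is parallel to $\nabla r$, so $|\partial_dG|\ge c$. The implicit function theorem gives $|g|_\gamma\le C$, and $g$ is affine if $\gamma=\infty$.

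Cut the base of $Q$ into cubes $B$ of side $\asymp H$. Let $\mathcal P$ be the space of polynomials in $x'$ of degree less than $\gamma$ (affine if $\gamma=\infty$). Give it the $L^2$ norm $\|\cdot\|_B$ of the uniform distribution on $B$. The orthogonal projection $\Pi$ on $\mathcal P$ has a bounded kernel $\Pi(\cdot,\cdot)$.

Let $\mathcal K\subset\mathcal P$ be the closed convex set of the $P$ whose graph over $3B$ lies in the middle half of $Q^*$ and has slope at most $C$. It contains a Taylor polynomial $P^*$ of $g$, with $\sup_{3B}|P^*-g|\lesssim n^{-\rho}$. It suffices to estimate $P^*$ in the norm $\|\cdot\|_B$, and to return the part of $Q$ above the estimated graphs.

Decreasing $s$ if necessary, we assume $s\le\beta-1$. Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$ and $\int z^iK(z)\,dz=0$ for $1\le i\le3\beta$. For $n/\log^3n\le m\le n$, put
$$h=m^{-\tau},\qquad b=\max(h,m^{-1/d}),\qquad K_h=h^{-1}K(\cdot/h).$$
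For $P\in\mathcal K$ and $x'\in B$, put $a=(x',P(x'))$, $a_z=a+ze_d$ and
$$\langle S\rangle_a=\int K_h(z)f(a_z)S(z)\,dz.$$
A Taylor expansion of $f$ gives $\langle1\rangle_a=f(a)+O(h^s)$ and
$$|\langle S\rangle_a|\lesssim h^s\sup_{|z|\le h}|S(z)|\quad\text{for polynomials $S$ of degree $<2\beta$ with }S(0)=0. \tag{4}$$

A *batch* is a Poisson number of observations, with mean $b^{-d}$. A *corrector with constant* $D\ge1$ is a pair of statistics $\hat w_a$ and $\hat R_a(z)$, computed from the points within distance $Cb$ of $a$ in a fixed number of independent batches. We require, uniformly in $m$, $P$ and $x'$,
$$c\le\mathbb E\hat w_a\le C,\qquad \mathbb E\hat w_a^2+\sup_{|z|\le h}\mathbb E\hat R_a(z)^2\le D^2, \tag{5}$$
$$\Big|\big\langle (r(a_z)-r(a))\,\mathbb E\hat w_a-\mathbb E\hat R_a(z)\big\rangle_a\Big|\le Dm^{-\rho}+o(1)\sup_{3B}|P-g|. \tag{6}$$

**Lemma 4.1** *If there is a corrector with constant $D$, then $R_n\lesssim Dn^{-\rho}$.*

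**Proof of Lemma 4.1** Fix $P$ and take one more batch $(X_i,Y_i)$. With $a_i=(X_i',P(X_i'))$ and $z_i=X_{i,d}-P(X_i')$, set
$$\hat\Phi=\frac{b^d}{\lambda(B)}\sum_{i:\,X_i'\in B}\Pi(\cdot,X_i')\,K_h(z_i)\big(\hat w_{a_i}Y_i-\hat R_{a_i}(z_i)\big)\in\mathcal P.$$
Given the batches of the corrector, the mean of $\hat\Phi$ is $\Pi F$, where $F(x')=\langle\hat w_ar(a_z)-\hat R_a(z)\rangle_a$. By (5), the expected conditional variance is $\lesssim D^2b^d/(hH^{d-1})$.

We have $\mathbb EF(x')^2\lesssim D^2$, and the values of $F$ at distance more than $Cb$ are independent. So $\Pi F$ has variance $\lesssim D^2(b/H)^{d-1}$, which obeys the same bound since $h\le b$. Replace $\hat\Phi$ by the average of $\lfloor mb^d\rfloor$ independent copies. Its variance is now $\lesssim D^2/(mhH^{d-1})$.

Since $c\le\partial_dr\le C$, the value $r(a)$ is $(P-g)(x')$ times a factor in $[c,C]$. By (6) and the equivalence of norms on $\mathcal P$, there is a function $w$ with $c\le w\le C$ such that
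$$\big\|\mathbb E\hat\Phi-\Pi\big(w(P-P^*)\big)\big\|_B\le CDm^{-\rho}+o(1)\|P-P^*\|_B.$$
The operator $\Pi(w\,\cdot)$ is symmetric on $\mathcal P$, with spectrum in $[c,C]$. Let $P^+$ be the projection of $P-\eta\hat\Phi$ on $\mathcal K$, where $\eta$ is a small constant. This is a Robbins–Monro step [14]. By (2) and $\rho\le1/2$,
$$\big(\mathbb E\|P^+-P^*\|_B^2\big)^{1/2}\le(1-c)\|P-P^*\|_B+CD\sqrt{n/m}\;n^{-\rho}.$$

Make $\lceil C\log n\rceil$ such steps on fresh data, with $m=cn/i^2$ at the $i$-th step from the end. The final error is $\lesssim n^{-1}+Dn^{-\rho}\sum_i i(1-c)^i\lesssim Dn^{-\rho}$. The same data serve for all cubes. The batches need more than $n/2$ observations with probability at most $e^{-cn}$, and in that case we return the empty set. $\square$

Our correctors are built from *local moments*. A local moment of scale $\delta\le b$ is a number $\delta^{-d}\mathbb E[\psi(X)]$ or $\delta^{-d}\mathbb E[\psi(X)Y]$, where $\psi$ is known, bounded, and supported within $C\delta$ of $a$. One batch gives an unbiased estimator of it, with second moment $\lesssim(b/\delta)^d$. A product of local moments is estimated without bias by using a different batch for each factor, and the second moments multiply.

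#### 4.1.2 Upper bounds in Theorem 2.1

If $s^*\le0$, take $\rho=\rho_0$. If $s^*>0$, replace $s$ by $\min(s,s^*)$ and take $\rho=\rho_1$; the condition $2s^2+3s\ge2s^*$ then holds in both (ii) and (iii). Define $\delta\in[h,b]$ by $\delta^{d+2}=h^2b^d$.

Let $\Pi_\delta$ be the $L^2$ projection on polynomials of degree $<2\beta$, over the cube $a+[-\delta,\delta]^d$. Let $S$ be the $L^2(f)$ projection of $r$ on polynomials of degree $<\beta$, over $a+[-b,b]^d$. Its rescaled Gram matrix $\mathsf G$ has $\det\mathsf G\asymp1$. Put
$$\bar f=(\Pi_bf)(a),\qquad S^\circ=S-S(a),\qquad V=\Pi_\delta\big(f(r-S^\circ)\big),$$
$$w_a=\bar f\det\mathsf G,\qquad R_a(z)=\big(\bar fS^\circ(a_z)+V(a_z)-V(a)\big)\det\mathsf G.$$

By Cramer's rule, $w_a$ and $R_a(z)$ are polynomials in local moments. All these moments have scale $b$, except for one factor of scale $\delta$ in each monomial coming from $V(a_z)-V(a)$. Those monomials have coefficients $O(h/\delta)$ for $|z|\le h$. Since $(h/\delta)^2(b/\delta)^d=1$ and $\bar f=f(a)+O(b^s)$, the unbiased estimators satisfy (5) with $D=C$.

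Let $r_a$ and $f_a$ be the Taylor polynomials of $r$ and $f$ at $a$, and put $E=r_a-r(a)-S^\circ$. This polynomial vanishes at $a$ and is $O(b^\beta)$ on the $b$-cube. Hence $|E(x)|\lesssim b^{\beta-1}\|x-a\|$ there. As $\Pi_\delta$ preserves $f_aE$,
$$V=r(a)\Pi_\delta f+f_aE+V_1,$$
where the polynomial $V_1$ is $O(\delta^\beta+\delta^{1+s}b^{\beta-1})$ on the $\delta$-cube. Up to the factor $\det\mathsf G$, the function inside (6) is therefore
$$\bar f(r-r_a)+(\bar f-f_a)E-\big(V_1-V_1(a)\big)-r(a)\big(\Pi_\delta f-(\Pi_\delta f)(a)\big).$$
The last term is $o(1)|P-g|(x')$. By (4), the other three contribute at most a constant times
$$h^\beta+h^{1+s}\big(\delta^{\beta-1}+(b^s+h)b^{\beta-1}\big). \tag{7}$$

If $s^*\le0$, then $h=\delta=b$, and (7) is $O(h^\beta)=O(m^{-\rho_0})$.

If $s^*>0$, then $\delta=m^{-\kappa}$. The formula for $\rho_1$ gives $d\tau-1\le(d-1-\alpha\beta)/(3+2s)$. Hence
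$$(\beta-1)(d\kappa-1)=\frac{2(\beta-1)(d\tau-1)}{d+2}\le\min\Big(\frac{2s^*}{3+2s},\,d\tau\Big)\le\min(s,d\tau).$$
This says that $b^s$ and $h$ are at most $(\delta/b)^{\beta-1}$. By (3), the quantity (7) is $O(m^{-\rho_1})$. In both cases Lemma 4.1 concludes. $\square$

#### 4.1.3 Upper bound in Theorem 2.2

We need two properties of $\Psi$ and $T$.

**Lemma 4.2** *(a) The function $\Psi(\sigma)-dq\sigma/p$ is non-increasing.*

*(b) If $0<q\sigma\le1/2$ and $(d+2)q^2\sigma-1<2\sigma$, then $T(q\sigma)\le\Psi(\sigma)$.*

**Proof of Lemma 4.2** Since $s<s^*$, the number $\Omega=d/p-d-2$ is positive. Three of the possible slopes of $\Psi$ are $dq/p-\Omega q^k$, for $k=0,1,2$. The fourth, $dq+2$, occurs only if $(d+2)q^2>2$, and it is then smaller than the slope $dq+(d+2)q^2$ given by $k=2$. This proves (a).

For $k\ge1$, put $T_k(\kappa)=(d/p-\Omega q^{k-1})\kappa-k$. Then
$$\Psi(\sigma)\le\max\{2\sigma,\,T_1(q\sigma),\,T_2(q\sigma)\},$$
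with equality under the hypothesis of (b). We have $dj\sigma_j=d(\kappa-q\sigma_j)/p$ and $\sigma_j\ge q^{j-1}\kappa$. So the $j$-th term of (1) is at most
$$\max_{k=0,1,2}\big\{d\kappa/p-\Omega q^k\sigma_j-j-k\big\}\le\max_{k=0,1,2}T_{j+k}(\kappa).$$
Thus $T\le\sup_kT_k$. The increments $T_{k+1}(q\sigma)-T_k(q\sigma)=((d+2)q-2)q^k\sigma-1$ decrease with $k$. For $k=2$ the increment is less than
$$q(1+2\sigma)-2q^2\sigma-1=p(2q\sigma-1)\le0.$$
So the supremum at $q\sigma$ is reached for some $k\le2$, which proves (b). $\square$

Here $b=m^{-1/d}$, and $b=o(H)$ by (3). Put $y=x_d-P(x')$ and $A(x)=\big(r(x)-r(x',P(x'))\big)/y$. For $0\le l\le L$, let $\delta_l=2^{-l}b$, where $L$ is such that $\delta_L\asymp m^{-\kappa}$. Let $k_l$ be the probability density proportional to $|y|$ on $\{\|x'-a'\|\le\delta_l,\ |y|\le\delta_l\}$. Set
$$f_l=\int k_lf,\qquad \varphi_l=\int k_lfA,\qquad A_l=\varphi_l/f_l,\qquad u_l=f_l-f_{l-1}.$$
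Since $s<\beta-1\le1$, we have $f_l\asymp1$, $|u_l|\lesssim\delta_l^s$ and $|A_l-\partial_dr(a)|\lesssim\delta_l^{\beta-1}$.

If $\delta_l=m^{-\sigma}$, give $f_l$ and $u_l$ the *cost* $d\sigma-1$, and give $\varphi_l$ the cost $(d+2)\sigma-1$. The cost of a monomial is the sum of the costs of its factors. Powers of $f_0^{-1}$ are allowed and cost nothing. A *good polynomial* is a sum of $\tilde O(1)$ monomials of bounded degree, with known bounded coefficients, each containing exactly one factor $\varphi_l$. Its cost is the largest cost of its monomials.

**Lemma 4.3** *For every $0<v\le1/2$ and $l\le L$, some good polynomial of cost at most $\max(2/d,T(v))$ is within $\tilde O(m^{-(\beta-1)v})$ of $A_l$.*

**Proof of Lemma 4.3** If $v\le1/d$, take $A_0=\varphi_0/f_0$. Otherwise, assume the result for all values up to $v-p/d$. This induction has a bounded number of steps. We have
$$A_l=A_0+\sum_{i=1}^l\frac{N_i}{f_i},\qquad N_i=\varphi_i-\varphi_{i-1}-u_iA_{i-1}=O(\delta_i^{\beta-1}).$$

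Fix $i$ and write $\delta_i=m^{-\sigma}$. For a monomial $\mathbf u=u_{l_1}\cdots u_{l_{j-1}}$, with $j\ge1$ and all indices at most $i$, define $\Sigma$ and $\tilde\sigma$ by
$$m^{-\Sigma}=\delta_i\delta_{l_1}\cdots\delta_{l_{j-1}},\qquad q\tilde\sigma+p\Sigma=v.$$
If $\tilde\sigma<\sigma$, then $|N_i\mathbf u|\lesssim m^{-(\beta-1)v}$, and we call $\mathbf u$ negligible. Otherwise, $\mathbf u$ is of the first kind if $(d+2)q^2\tilde\sigma-1\ge2\tilde\sigma$, and of the second kind if not.

For the first kind we have $q\tilde\sigma>1/d$. Let $i'$ be the largest index below $i$ with $\delta_{i'}\ge m^{-q\tilde\sigma}$, and put $W_{\mathbf u}=f_{i'}/f_0$. In the other cases put $W_{\mathbf u}=1$.

Each $W_{\mathbf u}$ is $1$ plus a linear form in the $u_l$. Expand $1/f_i=1/(f_0+u_1+\dots+u_i)$ and identify coefficients degree by degree. This gives
$$\frac1{f_i}=\sum_{\deg\mathbf u\le d/s}c_{\mathbf u}\,\mathbf u\,W_{\mathbf u}+\tilde O(1/m),$$
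where each $c_{\mathbf u}$ is a bounded integer times a power of $f_0^{-1}$. We discard the negligible terms and approximate each remaining $N_i\mathbf uW_{\mathbf u}$.

*First kind.* We use the identity
$$N_if_{i'}=(\varphi_i-\varphi_{i-1})f_{i'}-u_i\varphi_{i'}-u_if_{i'}(A_{i-1}-A_{i'})$$
and drop the last term, in which $|A_{i-1}-A_{i'}|\lesssim m^{-(\beta-1)q\tilde\sigma}$. The resulting cost is at most $d\Sigma-j+2\sigma+dq\tilde\sigma-1$.

*Second kind.* In $N_i$, we replace $A_{i-1}$ by the polynomial given by the induction hypothesis at the value $q\tilde\sigma\le v-p/d$. The cost is at most $d\Sigma-j+\max(2\sigma,T(q\tilde\sigma))$.

In both cases the error is $\tilde O(m^{-s\Sigma-(\beta-1)q\tilde\sigma})=\tilde O(m^{-(\beta-1)v})$. In both cases the cost is at most
$$d\Sigma-j+\Psi(\tilde\sigma)=dv/p-j+\Psi(\tilde\sigma)-dq\tilde\sigma/p,$$
where we used Lemma 4.2(b) for the second kind. Finally $\Sigma\le j\sigma\le j\tilde\sigma$, so $\tilde\sigma\ge v/(q+pj)$. By Lemma 4.2(a), the cost is at most the $j$-th term in $T(v)$. $\square$

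Let $\mathsf P$ be the polynomial of Lemma 4.3 for $l=L$ and $v=\kappa$. Let $w_a$ be a power of $f_0$ which clears its denominators, and put $R_a(z)=z\,w_a\mathsf P$. We have $r(a_z)-r(a)=z\,\partial_dr(a)+O(h^\beta)$. So (3) and (4) give
$$\big|\langle(r(a_z)-r(a))w_a-R_a(z)\rangle_a\big|=\tilde O\big(h^\beta+h^{1+s}m^{-(\beta-1)\kappa}\big)=\tilde O(m^{-\rho}).$$

The $f_l$ and $u_l$ are local moments. We replace $\varphi_l$ by
$$\mathbb E\big[k_l(X)Y/y(X)\big]=\varphi_l+O\big(\delta_l^{-1}\sup\nolimits_{3B}|P-g|\big),$$
which is $\delta_l^{-1}$ times a local moment. Since $\mathsf P$ is linear in the $\varphi_l$ and $\delta_l\ge h$, this adds only $\tilde O(h^s)\sup_{3B}|P-g|$ to the bias.

The unbiased estimator of $R_a(z)$ has second moment $\tilde O(h^2m^{T(\kappa)})=\tilde O(1)$. We have a corrector with $D=\tilde O(1)$, and Lemma 4.1 concludes. $\square$

### 4.2 Lower bounds

#### 4.2.1 Preliminary results

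Let $Y\in\{-1,1\}$, $h=n^{-\tau}$ and $\varepsilon=\varepsilon_0n^{-\rho}$, where $\varepsilon_0\le1$ will be chosen later. Fix a smooth even function $\phi$, equal to $1$ on $[0,1]$, non-increasing on $[1,2]$, and zero beyond.

Place $\asymp H^{1-d}$ disjoint cubes of side $H$ in $[-1,1]^{d-1}$. In the middle half of each, put a rescaled copy $\vartheta_\nu$ of a smooth non-negative bump of height one. If $\gamma=\infty$, take instead the single function $\vartheta_1=1$. Given $b\le H$ with $\varepsilon\le b^\beta$, and bits $\omega_\nu\in\{0,1\}$, set
$$\theta_\omega(x)=\varepsilon\,\phi(x_d/b)\sum_\nu\omega_\nu\vartheta_\nu(x').$$

The set $\{x_d>\theta_\omega\}$ satisfies A3, with $G=x_d-\varepsilon\sum\omega_\nu\vartheta_\nu$. The bits control disjoint regions of volume $\asymp\varepsilon H^{d-1}$. Suppose that each $\omega$ carries a prior on admissible distributions with this level set. Suppose also that changing one bit moves the law of the data by at most $1/2$ in Hellinger distance. Then Assouad's lemma [18] gives $R_n\gtrsim\varepsilon$.

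**Proof of Theorem 2.1(i).** Take $\rho=\rho_0$, $b=h$, a uniform design, and $r=(x_d-\theta_\omega)/8$. Changing one bit gives a squared Hellinger distance $\lesssim n\varepsilon^2hH^{d-1}=\varepsilon_0^2$. Take $\varepsilon_0$ small. $\square$

From now on $s<s^*$, and $b$ is a power of $n$ with $nb^d\to0$. By (3), $b=o(H)$.

**Cells.** With a partition of unity in $x'$, split each $\varepsilon\phi(x_d/b)\vartheta_\nu$ on $U$ into $O((H/b)^{d-1})$ pieces $\theta_Z$, whose derivatives of order $i$ are $O(\varepsilon b^{-i})$. Here $Z$ is a cube of side $\asymp b$ centred on $\{x_d=0\}$, which we call a cell. It is larger than the support of $\theta_Z$ by a large fixed factor. The cells have bounded overlap, and cells attached to different $\nu$ are disjoint.

Let $\mathcal B$ be the set of pairs $(u,\xi)$ of smooth functions supported in $Z$ such that
$$|u|_s\le1,\qquad |\xi|_*:=|\xi|_{\beta-1}+|x_d\nabla\xi|_{\beta-1}+\varepsilon|\nabla\xi|_{\beta-1}\le1.$$
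Both norms are submultiplicative up to a constant. Given one pair for each cell, and $\theta=\sum_Zv_Z\theta_Z$ with $0\le v_Z\le1$, put
$$y=x_d-\theta,\qquad f=\prod_Z(1+u_Z),\qquad r=\frac y8\prod_Z(1+\xi_Z).$$

By Leibniz's rule, $|y\xi|_\beta\lesssim|\xi|_*$. So bounded overlap gives $|f|_s+|r|_\beta\le C$. Since the cells are small, $f\to1$ uniformly and $r\to x_d/8$ in $C^1$. Thus A1 and A2 hold once $f$ is normalized on $U$, and $\{r>0\}=\{x_d>\theta\}$.

We may assume that we observe the Poisson process on $[-3,3]^d\times\{-1,1\}$ with intensity $n\Lambda$, where
$$\Lambda(x,\varsigma)=f(x)\big(1+\varsigma r(x)\big)/2\in[1/8,2].$$
Indeed, outside an event of probability $e^{-cn}$, this process provides $n$ independent observations with $X\in U$.

**Fields.** For a finite configuration $\mathbf x=(x_1,\dots,x_j)$ of points of $Z$, write
$$[u_1]\cdots[u_k](\mathbf x)=\sum_{i_1,\dots,i_k\text{ distinct}}u_1(x_{i_1})\cdots u_k(x_{i_k}).$$
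A *field* is a finite sum of terms $\xi(x)[u_1]\cdots[u_k]$ of bounded degree $k\ge0$, with smooth factors supported in $Z$. We multiply the symbols $[u]$ formally.

Let $\iota$ be the derivation which sends $[u]$ to the function $u(x)$ and treats functions of $x$ as constants. Adding the point $x$ itself to the configuration turns a field $\mathsf c$ into $(1+\iota)\mathsf c$.

- The *size* of a field is the infimum, over its representations, of $\sum|\xi|_*\prod_i|u_i|_s$.
- Its *energy* is $\sum_kn^{k+1}\int F_k^2$. Here $F_k(x,x_1,\dots,x_k)$ is the sum of $\xi(x)\prod_iu_i(x_i)$ over the terms of degree $k$, symmetrized in the $x_i$.
- The *residual* of $\mathsf c$ is the field $y(1+\iota)\mathsf c-\theta_Z$.

A field describes a change of slope which depends on the design points. If its residual is small, it hides the displacement $\theta_Z$ of the boundary at these points. The next lemma turns such fields into priors.

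**Lemma 4.4** *Let $D\ge1$ with $D=\tilde O(1)$. Suppose that for all $\varepsilon_0$, $Z$ and $\theta$ there is a field of size at most $D\varepsilon_0$ whose residual has energy at most $\mathcal E=D^2\varepsilon^2nhb^{d-1}$. Then $R_n\gtrsim n^{-\rho}/D$.*

**Proof of Lemma 4.4** Take $\varepsilon_0=c_0/D$, where $c_0$ is a small constant. Fix an integer $k_0$ such that $b^{1-d}(nb^d)^{k_0}\to0$. Colour the cells with a bounded number of ordered colours, so that cells of the same colour are disjoint.

Fix a cell $Z$ and the pairs of all other cells. Let $\theta$ be $v\theta_Z$ plus the pieces of earlier colours, with $0\le v\le1$. Consider
$$\mathcal M_v(u,\xi)=\big(\Lambda^{\otimes j}\big)_{0\le j\le k_0}.$$
We view it in the Hilbert space with squared norm $\sum_jn^j\|\cdot\|^2_{L^2((Z\times\{-1,1\})^j)}$. It is a polynomial of degree at most $2k_0$ in $(u,\xi)$.

*Step 1: an infinitesimal displacement.* We have $\partial_v\Lambda^{\otimes j}=-\sum_iW_i\,\theta_Z(x_i)$, with the bounded weights
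$$W_i=\frac{\varsigma_i}{2}\,\frac{fr}{y}(x_i)\prod_{l\ne i}\Lambda(x_l,\varsigma_l).$$
Take a term $\xi'[u_1]\cdots[u_k]$ whose factors have norm one. Multiply $1+u$ by $1+\sum_{l=1}^k\zeta_lu_l$, and multiply $1+\xi$ by $1+\zeta_0\xi'$. Then
$$\partial_{\zeta_0}\cdots\partial_{\zeta_k}\Lambda^{\otimes j}\big|_{\zeta=0}=\sum_iW_i\,y(x_i)\,\xi'(x_i)\,[u_1]\cdots[u_k](\mathbf x).$$
By Lagrange interpolation in $\zeta$, this derivative is a fixed linear combination of values of $\mathcal M_v$ on $C\mathcal B$. By Lagrange interpolation along rays from the origin, each of these is a fixed linear combination of values on $\mathcal B$.

Sum over the terms of the field given by the hypothesis. For small $c_0$, we get a signed kernel $\Gamma_v$ on $\mathcal B$ such that
$$\sup_{\mathcal B}\|\partial_v\mathcal M_v+\Gamma_v\mathcal M_v\|\lesssim\sqrt{\mathcal E},$$
and each of its rows is finitely supported, with total variation at most $1/4$. Indeed, the coefficient of $W_i$ on the left is the residual at $x_i$, evaluated on the other points, and $n\lambda(Z)\lesssim1$. The component $j=0$ shows that the rows have total mass zero. The kernel does not depend on the pairs of the other cells.

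*Step 2: two priors.* For a large integer $J$, define $\Gamma$ by
$$I+\Gamma=(I+\Gamma_0/J)(I+\Gamma_{1/J}/J)\cdots(I+\Gamma_{(J-1)/J}/J).$$
The rows of $\Gamma$ have mass zero and total variation at most $e^{1/4}-1<1/2$. By Step 1,
$$\sup_{\mathcal B}\big\|(I+\Gamma_v/J)\mathcal M_{v+1/J}-\mathcal M_v\big\|\lesssim\sqrt{\mathcal E}/J+J^{-2}.$$
A telescoping sum gives $\sup_{\mathcal B}\|(I+\Gamma)\mathcal M_1-\mathcal M_0\|\lesssim\sqrt{\mathcal E}$ when $J$ is large enough.

Let $\pi_Z^0$ be the discrete probability measure proportional to $\sum_{i\ge0}|\Gamma|^i\big((0,0),\cdot\big)$. Then $\pi_Z^0|\Gamma|\le\pi_Z^0$. Hence $\pi_Z^1=\pi_Z^0(I+\Gamma)$ is also a probability measure, and
$$\|\pi_Z^1\mathcal M_1-\pi_Z^0\mathcal M_0\|^2\lesssim\mathcal E. \tag{8}$$

*Step 3: Hellinger distance on one cell.* Use the Poisson process of intensity $n/8$ on $Z\times\{-1,1\}$ as a reference. The likelihood ratios are at least $e^{-Cnb^d}\ge1/2$. The inner product of two of them is $\exp\big(8n\int(\Lambda-\frac18)(\Lambda'-\frac18)\big)$.

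Let $\mathbb E_v$ denote the expectation under $\pi_Z^v$ with displacement $v$, for $v=0,1$. The squared Hellinger distance between the two mixtures on $Z$ is at most a constant times
$$\sum_{j\ge1}\frac{(8n)^j}{j!}\Big\|\mathbb E_1(\Lambda-\tfrac18)^{\otimes j}-\mathbb E_0(\Lambda-\tfrac18)^{\otimes j}\Big\|_{L^2}^2\lesssim\mathcal E+(nb^d)^{k_0}.$$
For $j\le k_0$ we expanded the tensor power and used (8). For $j>k_0$ we used $\Lambda\le2$.

*Step 4: all cells.* Given $\omega$, take $\theta=\theta_\omega$. Draw the pairs independently, using $\pi_Z^{\omega_\nu}$ for the cells attached to $\nu$.

To change $\omega_\nu$ from $0$ to $1$, switch the pieces $\theta_Z$ and their priors one colour at a time. At each stage, condition on the pairs of all cells which are not being switched. The process is then independent across the switched cells, and its law is unchanged elsewhere. The squared Hellinger distance is convex, and subadditive over products. So by (2), each stage contributes a squared distance
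$$\lesssim(H/b)^{d-1}\big(\mathcal E+(nb^d)^{k_0}\big)\le c_0^2+o(1).$$
The number of stages is bounded. For small $c_0$, the triangle inequality and Assouad's lemma conclude. $\square$

**Two tools for bounding sizes.** For $\varepsilon\le\delta\le b$, call $\delta$*-bump* a function supported in $\{|x_d|\le C\delta\}$ whose derivatives of each order $i$ are $O(\delta^{-i})$. Its norms $|\cdot|_s$ and $|\cdot|_*$ are $O(\delta^{-s})$ and $O(\delta^{1-\beta})$.

Next, consider a sum over an index $a$ of terms with $k+1$ factors. Suppose that the $i$-th factor is always taken from one family of functions with bounded overlap and norms at most $N_i$. Suppose that one of these families is indexed by $a$ itself. Then
$$\text{the whole sum has size }\lesssim N_0\cdots N_k. \tag{9}$$
To see this, give independent random signs to the members of the other $k$ families. To the member $a$ of the distinguished family, give the product of the signs of the other factors of term $a$. Each signed family has a sum of norm $\lesssim N_i$. The expected product of these $k+1$ sums is the given field.

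**A field with one scale.** Let $h\le\delta\le b$ and $\mu=n\delta^d$. With a partition of unity, write
$$\theta_Z\,\phi(y/\delta)=\varepsilon\sum_a\chi_a.$$
The $\chi_a$ are $O((b/\delta)^{d-1})$ $\delta$-bumps, with supports of diameter $O(\delta)$ and bounded overlap. Let $\zeta_a$ be functions of the same type, with $\zeta_a=1$ on the support of $\chi_a$.

**Lemma 4.5** *Let $k\ge1$, and let $h'=2^{-L}\delta\ge h/2$ for an integer $L\ge0$. There is a field of size $\tilde O\big(\varepsilon h'^{-1-s}\delta^{1-\beta-s(k-1)}\big)$ whose residual is $-\varepsilon\phi(y/h')\sum_a\chi_a$ plus a field of energy*
$$\tilde O\Big(\varepsilon^2nb^{d-1}\big(\mu h'+\mu^k\delta^2/h'\big)\Big).$$
*For $k=1$ there are no logarithmic factors.*

**Proof of Lemma 4.5** The field $\theta_Z(1-\phi(y/\delta))/y$ has degree zero and cancels $\theta_Z(1-\phi(y/\delta))$ exactly. A dyadic decomposition in $y$ shows that its size is $O(\varepsilon\delta^{-\beta})$, which is within the stated bound. It remains to treat $\varepsilon\sum\chi_a$.

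Put $\psi_0(y)=1-\phi(y/\delta)$ and $\psi_l(y)=\phi(2^{l-1}y/\delta)-\phi(2^ly/\delta)$ for $l\ge1$. Write $y_i=y(x_i)$. For a set $S$ of indices, define
$$\Theta(y_S)=\sum_{\sum_Sl_i\le L}\ \prod_{i\in S}\psi_{l_i}(y_i),\qquad I(y;y_S)=\Theta(y_S)\,\frac{1-\prod_{i\in S}(1-y/y_i)}{y},$$
$$\tilde I(y;y_S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}I(y;y_{S'}).$$
We take the field
$$\varepsilon\sum_a\chi_a(x)\sum_{1\le|S|\le k}\tilde I(y;y_S)\prod_{i\in S}\zeta_a(x_i),$$
where $S$ runs over the subsets of the configuration.

Expand the products, and note that $|y|\ge2^{-l}\delta$ on the support of $\psi_l$. For a fixed multi-index $(l_i)$, (9) bounds the size by $C\varepsilon\delta^{-\beta-sk}2^{(1+s)\sum l_i}$. Summing over the multi-indices gives the stated size.

Now $yI(y;y_S,y)=\Theta(y_S,y)$. So the kernel of the residual on a set $S$ is $\varepsilon\sum_a\chi_a(x)\prod_{i\in S}\zeta_a(x_i)$ times
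$$\sum_{S'\subset S}(-1)^{|S\setminus S'|}\big(\Theta(y_{S'},y)-1\big)\quad\text{if }|S|<k,\qquad\qquad y\,\tilde I(y;y_S)\quad\text{if }|S|=k.$$
For $S=\emptyset$, the first expression is $-\phi(y/h')$.

Average over $|y|,|y_i|\le C\delta$. The first expression has mean square $\tilde O(h'/\delta)$, since the proportion of points where $\Theta\ne1$ is $\lesssim\sum_{\sum l_i>L}2^{-\sum l_i}$. The second has mean square $\lesssim\sum_{\sum l_i\le L}2^{\sum l_i}=\tilde O(\delta/h')$.

The energy in degree $j$ is at most $C\varepsilon^2(b/\delta)^{d-1}\mu^{j+1}$ times this mean square. Summing over $1\le j\le k$ gives the result. For $k=1$, all the sums over $l$ are geometric. $\square$

#### 4.2.2 Lower bound in Theorem 2.1(iii)

Take $\rho=\rho_1$ and $b=\delta=n^{-\kappa}$, so that $\mu\delta^2=h^2$. By (3), we have $nb^d\to0$, $h\le\delta$ and $\varepsilon\le b^\beta$.

Apply Lemma 4.5 with $k=1$ and $h'\asymp h$. The size is $\lesssim\varepsilon h^{-1-s}\delta^{1-\beta}=\varepsilon_0$. The whole residual has energy $\lesssim\varepsilon^2nhb^{d-1}$. So Lemma 4.4 applies with $D=C$. $\square$

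#### 4.2.3 Lower bound in Theorem 2.2

Let $j$ attain the maximum in $T(\kappa)=2\tau$, and put $\sigma=\sigma_j$. Then $\sigma>1/d$, since otherwise the $j$-th term would be at most $2/d$. Set
$$\delta=\delta_1=n^{-\sigma},\qquad \delta_2=\delta_1^{\,q},\qquad \delta_3=\delta_2^{\,q},\qquad \mu_i=n\delta_i^d.$$
By (3), $h\le\delta$ and $\varepsilon\le\delta^\beta$. Moreover,
$$\varepsilon h^{-1-s}\delta^{1-\beta-s(j-1)}=\varepsilon_0,\qquad \delta_{i+1}^{1-\beta}\,\delta_i^{-s}=\delta_i^{1-\beta}. \tag{10}$$
We distinguish three cases, according to the first of the three terms of $\Psi(\sigma)$ which attains the maximum.

*Case 1.* Here $\mu_1^j\delta^2=h^2$. Take $b=\delta$, and apply Lemma 4.5 with $k=j$ and $h'\asymp h$. By (10), Lemma 4.4 applies with $D=\tilde O(1)$.

*Cases 2 and 3.* In Case 2 we have
$$dq\sigma-1>2p\sigma. \tag{11}$$
In Case 3 we have $dq^2\sigma-1>2pq\sigma$, which also implies (11). So we may take $b=\delta_2$ in Case 2 and $b=\delta_3$ in Case 3.

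In both cases, $(d+2)q\sigma-1\le\Psi(\sigma)\le(d+2)\sigma-1$. Recall that $2\tau=j(d\sigma-1)+\Psi(\sigma)$. The upper bound on $\Psi$ gives $\mu_1^{j+1}\delta^2\le h^2$. The lower bound gives $\tau\ge\sigma+dq\sigma-1$, that is $h/\mu_2\le\delta$.

Apply Lemma 4.5 with $k=j+1$ and $h'\asymp h/\mu_2$. The size is $\tilde O(\varepsilon_0\mu_2^{1+s}\delta^{-s})$. This is $\tilde O(\varepsilon_0)$ by (11), since $p\ge s$. The residual has energy $\tilde O(\varepsilon^2nhb^{d-1})$, apart from the term $-\varepsilon\phi(y/h')\sum\chi_a$. We reduce this term with a second field.

Fix $a$ and put $u_1=\zeta_a$. Let $u_2$ be a $\delta_2$-bump equal to $1$ on the support of $u_1$. In Case 3, let $u_3$ be a $\delta_3$-bump equal to $1$ on the support of $u_2$. We choose $u_i$ from a family attached to a grid of mesh $\delta_i$, with supports of diameter $O(\delta_i)$ and bounded overlap. Put
$$\mathsf b=\sum_{i=1}^j(-\iota)^i[u_1]^j,\qquad\text{so that}\qquad(1+\iota)\mathsf b=-j\,u_1[u_1]^{j-1}.$$
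Define $\mathsf a$ as follows; the second column results from $u_{i+1}u_i=u_i$.
$$\begin{array}{lll}
\text{Case 2:}&\mathsf a=u_2[u_1]^j+\mathsf b,&(1+\iota)\mathsf a=u_2[u_1]^j;\\[4pt]
\text{Case 3:}&\mathsf a=\big(u_3[u_2]-u_2\big)[u_1]^j-\mathsf b,\quad&(1+\iota)\mathsf a=u_3[u_2][u_1]^j+j\,u_1[u_2][u_1]^{j-1}.
\end{array}$$
The term of degree zero of $\mathsf a$ equals $\pm j!$ on the support of $\chi_a$. Let $\mathsf a_a$ be $\mathsf a$ divided by this number.

By (10), in each term of $\mathsf a_a$ the product of the norms of the factors is $\lesssim\delta^{1-\beta-s(j-1)}$. The energy of $y(1+\iota)\mathsf a_a$ is at most a constant times
$$\mu_1^j\mu_2\delta_2^2\quad\text{in Case 2},\qquad\qquad \mu_1^j\mu_2\big(\mu_3\delta_3^2+\delta_1^2\big)\quad\text{in Case 3}.$$
By the definition of $\Psi$, this is $\lesssim n^{-T(\kappa)}=h^2$ in both cases.

Put $v_a=\chi_a\big(\phi(y/h')-\phi(y/h)\big)/y$. Then $|v_a|_s\lesssim h^{-1-s}$ and $\int v_a^2\lesssim\delta^{d-1}/h$. The second field is $\varepsilon\sum_a[v_a]\,\mathsf a_a$. By (9) and (10), its size is $\lesssim\varepsilon_0$. Adding it replaces $-\varepsilon\phi(y/h')\sum\chi_a$ in the residual by
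$$-\varepsilon\,\phi(y/h)\sum_a\chi_a\;+\;\varepsilon\sum_ay\,v_a\,(\mathsf a_a-1)\;+\;\varepsilon\sum_a[v_a]\,y(1+\iota)\mathsf a_a.$$

Every term of the middle sum is supported in $\{|y|\le2h'\}$ and contains a factor $[u_1]$ or $[u_2]$. By bounded overlap, the three sums have energies at most $C\varepsilon^2nb^{d-1}$ times $h$, $h'\mu_2$ and $h^{-1}h^2$ respectively. Each is $\lesssim\varepsilon^2nhb^{d-1}$. Lemma 4.4 applies with $D=\tilde O(1)$, which completes the proof of Theorem 2.2. $\square$
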